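\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Constant Worst-Case RMR Complexity for\\ Deterministic Abortable Mutual Exclusion in the CC Model\\ Requires Polynomially Many Fetch\&$\varphi$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An {\em abortable} lock allows a waiting process to withdraw. An ordinary lock needs only $O(1)$ remote memory references (RMRs) per attempt, given Fetch\&Store or Fetch\&Increment. Jayanti and Jayanti showed that an abortable lock can achieve this bound in the amortized sense, and left open whether it can do so in the worst case.

We prove that in the Cache-Coherent (CC) model no deterministic abortable lock has $O(1)$ worst-case RMR complexity, even if it uses Compare\&Swap, Fetch\&Store and Fetch\&Increment together, on words of unbounded size. More generally, let every variable support read, write, Compare\&Swap and Fetch\&Store with arbitrary arguments, and any $\lambda$ further read-modify-write operations, where Fetch\&Add counts once for each distinct addend. Then a deterministic lock with at most $t$ RMRs per attempt serves at most $(\lambda+2)^{c(t)}$ processes, where $c(t)$ depends only on $t$. Together with known algorithms, this gives a threshold: with no limit on word size, constant worst-case complexity for $n$ processes is achievable if and only if $\lambda=n^{\Omega(1)}$.

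The lower bound also holds in the Distributed Shared Memory (DSM) model for locks that abort in $O(1)$ steps and access $O(1)$ variables per attempt. It does not cover locks that apply Fetch\&Add to one variable with polynomially many different addends.
\end{abstract}

\section{Introduction}

In the mutual exclusion problem \cite{Dijkstra}, asynchronous processes compete for a lock that only one of them may hold at a time. The usual measure of cost is the number of {\em remote memory references} (RMRs) that a process makes in one attempt. With read, write and Compare\&Swap (CAS), some attempts must cost $\Omega(\log n)$ RMRs, where $n$ is the number of processes \cite{AHW}. With Fetch\&Store (FAS) or Fetch\&Increment (F\&I), waiting processes can form a queue, and every attempt costs $O(1)$ RMRs \cite{Anderson,GT,MCS}.

Database and real time systems also need to let a waiting process give up. Scott and Scherer introduced abortable queue locks for this purpose \cite{SS}. An abort leaves a gap in the queue, and many concurrent aborts leave a long gap that somebody has to cross. Jayanti and Jayanti \cite{JJ} charge the crossing to the processes that aborted. They obtain a deterministic FAS-based lock with $O(1)$ {\em amortized} RMR complexity in the CC and DSM models, although a single attempt can still be expensive. The question behind their work is the following.

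\begin{quote}
{\sl Can every attempt on an abortable lock, like every attempt on an ordinary lock, be made to cost $O(1)$ RMRs?}
\end{quote}

For the primitives that give ordinary locks their constant bound, we show that the answer is no for deterministic algorithms in the CC model. Adding any $n^{o(1)}$ further read-modify-write operations per variable does not change the answer. This is the most that can be proved without limiting the word size, because $n^{\varepsilon}$ such operations suffice \cite{AM,KM}.

Counters are the main obstacle to a proof. Lower bounds for locks usually keep the competing processes unaware of one another. One F\&I defeats this strategy: it gives the processes consecutive numbers, with which they can find each other in an array and divide up the work of repairing the queue. Our adversary allows the processes to meet. What it conceals is which of them are still waiting.

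Section 2 specifies the problem and states the result. Section 3 describes the adversary's representation of executions, Section 4 proves the central lemma, and Section 5 derives the RMR bound.

\section{Problem Specification, Previous Research, and Main Result}

\subsection{Specification of abortable mutual exclusion}

There are $n$ deterministic asynchronous processes. A process begins an {\em attempt} by moving from the Remainder section to the Try section. It then either enters the Critical Section (CS) and returns to the Remainder through the Exit section, or returns through the Abort section. It may abort only if the environment has {\em signalled} it. We assume the following properties, all of which are implied by the specification in \cite{JJ}.

\begin{itemize}
\item \underline{Mutual Exclusion}: Two processes are never in the CS together.
\item \underline{Wait-Free Exit}: A process completes the Exit section in finitely many of its own steps.
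\item \underline{Wait-Free Abort}: A signalled process reaches the Remainder or the CS in finitely many of its own steps.
\item \underline{Deadlock-Freedom}: Suppose that some unsignalled processes are in the Try section and all others stay in the Remainder. If the former keep taking steps and are never signalled, one of them enters the CS.
\end{itemize}

We call shared variables {\em cells}. Neither their number nor their size is limited. Every cell supports read, write, CAS and FAS with arbitrary arguments. Every cell also has a {\em menu} of at most $\lambda$ functions. For $\varphi$ on the menu, Fetch\&$\varphi$ atomically replaces the value $v$ by $\varphi(v)$ and returns $v$. The menu may depend on the cell and on $n$. Thus F\&I takes one place on a menu, and Fetch\&Add (F\&A) takes one place for each addend that the algorithm may apply to that cell.

\subsection{Worst-case RMR complexity}

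We use the cost models of \cite{JJ}. In the CC model caches are initially empty. A read is an RMR unless the reader has a cached copy of the cell, and it leaves the reader with a copy. Every non-read operation is an RMR and destroys all copies of the cell. In the DSM model each cell is local to one process, and an access by any other process is an RMR. The {\em worst-case RMR complexity} of an algorithm is the largest number of RMRs in any attempt.

\begin{definition}
Fix one of the two models and an integer $t\ge1$. An algorithm is {\em $t$-bounded} if, in every execution with at most one attempt per process, each process
\begin{enumerate}
\item[(B1)] performs at most $t$ RMRs,
\item[(B2)] accesses at most $t$ distinct cells, and
\item[(B3)] applies at most $t$ non-read operations after it is signalled.
\end{enumerate}
\end{definition}

In the CC model (B1) implies (B2) and (B3), since first accesses and non-read operations are RMRs. In the DSM model they are additional assumptions. There (B3) holds for some constant $t$ if the algorithm has the {\em Fast Abort} property of \cite{JJ}, that is, if a signalled process returns to the Remainder in $O(1)$ steps.

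\subsection{Previous research}

\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Work} & {\bf Primitives} & {\bf RMRs (CC)} & {\bf Kind of bound}\\ \hline
Jayanti \cite{Jayanti} & CAS or LL/SC & $O(\log n)$ & upper, worst case\\ \hline
Alon, Morrison \cite{AM} & CAS, $W$-bit F\&A & $O(\log_W n)$ & upper, worst case\\ \hline
Katzan, Morrison \cite{KM} & CAS, $W$-bit F\&A ($\lambda=2W$) & $O(\log_W n)$ & upper, worst case\\ \hline
Jayanti, Jayanti \cite{JJ} & FAS & $O(1)$ & upper, amortized\\ \hline
Attiya et al. \cite{AHW} & CAS & $\Omega(\log n)$ & lower\\ \hline
{\em Present work} & CAS, FAS, any menus, $\lambda=n^{o(1)}$ & $\omega(1)$ & lower, worst case\\ \hline
\end{tabular}}
\caption{Bounds for deterministic abortable locks. Read and write are always available.}
\label{tab:prev}
\end{table}

Table~\ref{tab:prev} lists the closest results. Alon and Morrison \cite{AM} broke the logarithmic barrier deterministically by using F\&A to maintain bit masks. Katzan and Morrison \cite{KM} achieve the same bound in both models with a tournament of $W$-process locks, whose only addends are $\pm2^k$ for $0\le k<W$. These locks have constant complexity when words have $n^{\Omega(1)}$ bits. Randomized abortable locks are given in \cite{PW,GW}.

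The lower bound of Attiya, Hendler and Woelfel \cite{AHW} does not involve aborts, so it cannot extend to FAS or F\&I. Eghbali and Woelfel \cite{EW} do exploit aborts, to prove an $\Omega(\log n/\log\log n)$ bound for test-and-set from registers. That problem is trivial given FAS or F\&I. We know of no published superconstant lower bound for abortable locks that allows either primitive.

The nearest analogue of our result concerns {\em recoverable} locks. Chan and Woelfel \cite{CW} prove an $\Omega(\log n/\log\log n)$ bound for them that allows CAS, FAS and F\&I. Chan, Giakkoupis and Woelfel \cite{CGW} treat arbitrary primitives on bounded words. In those proofs a process that learns too much is crashed and forgets what it saw. An aborting process forgets nothing, and it must be run to completion.

We borrow several local devices. The division into high and low contention goes back to Anderson and Kim \cite{AK}. Surrounding a FAS by two others, substituting one incrementer for another, and ordering CAS operations so that they fail all appear in \cite{CW}. Our use of partial matchings is modelled on lower bounds for the pigeonhole principle in proof complexity \cite{Ajtai,PBI,KPW}. Lemma~\ref{lem:embed} is a standard application of dependent random choice \cite{AKS,FS}.

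\subsection{Our result}

\begin{theorem}\label{thm:main}
There is a function $c$, with $\log\log c(t)=O(3^t\log(t+1))$, for which the following holds in both the CC and DSM models. If a deterministic abortable mutual exclusion algorithm for $n$ processes is $t$-bounded and has menus of size at most $\lambda$, then $n\le(\lambda+2)^{c(t)}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Consider deterministic abortable locks with menus of size at most $\lambda=\lambda(n)$.
\begin{enumerate}
\item In the CC model, if $\lambda=n^{o(1)}$, the worst-case RMR complexity is
\[\Omega\left(\log\log\log\frac{\log n}{\log(\lambda+2)}\right)=\omega(1).\]
\item In the CC model, with free choice of menus and word size, $O(1)$ worst-case RMR complexity is achievable if and only if $\lambda=n^{\Omega(1)}$.
\item In the DSM model, if $\lambda=n^{o(1)}$, no lock that has Fast Abort and accesses $O(1)$ cells per attempt has $O(1)$ worst-case RMR complexity.
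\end{enumerate}
\end{corollary}

So in the CC model the amortization in \cite{JJ} cannot be removed, even with the help of CAS, counters, and single-bit updates to masks of polylogarithmic width. For these primitives, abortable mutual exclusion is strictly harder than ordinary mutual exclusion. The proof assumes no fairness and no space bound, and each process makes only one attempt.

Three questions remain open. The first is whether F\&A on $O(\log n)$-bit words, used with polynomially many addends such as process names, permits constant complexity. The second is the DSM model without (B2) and (B3). The third is the true rate of growth when $\lambda$ is small; our bound grows very slowly and we do not claim that it is tight.

\section{The Adversary}

\subsection{Intuitive description of the main ideas}

Let one process occupy the CS while many others wait. We will abort all but $K$ of the waiters, and leave the memory looking like an instance of the pigeonhole principle. There will be $M\gg K$ candidate survivors and $M-K$ {\em slots}. Each way of seating distinct candidates in the slots corresponds to an execution in which exactly the unseated candidates survive. Each cell depends only on the occupant of one slot or on the seat of one candidate. A few accesses cannot locate an unseated candidate. The lock can therefore make progress only by waking survivors wholesale, at a cost of one RMR each. Repeating this $t+1$ times proves the theorem.

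Initially it is easy to conceal the survivors, because the waiters chosen to abort, the {\em crowd}, have not yet moved. The difficulty is that the crowd is large enough to inspect every waiter and publish the survivors' names. We therefore advance it by one non-read operation per {\em phase}. In a phase, the crowd first reads whatever it likes, and may learn the exact set $R$ of survivors. We stop each member just before its next non-read operation. We then abort most of $R$, concealing which part of $R$ remains. Finally the crowd applies its pending operations, which depend only on $R$ and so reveal nothing more. After $t+1$ phases the crowd is gone.

It remains to abort most of $R$ in this concealed way. We do so one operation at a time. If the processes are headed for scattered cells, we thin them out until they do not collide. If many are headed for one cell, we pick processes that apply the same instruction and line them up. This is where the size of the menu matters. Each process may now know its place in the line, for instance as a ticket number, and may use it as an address that others can guess. So we abort most of the line while concealing {\em which places survive}. That is the original problem again, for processes with less work left, and we solve it by recursion.

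\subsection{Scenarios and the invariant}

In Sections 3 and 4 we fix a $t$-bounded algorithm and put
\[\sigma=3^t+2,\qquad \Lambda=\max\{\lambda+3,\,100^t\}.\]
We also fix an execution $E_0$ with at most one attempt per process. At its end one process is in the CS, some unsignalled processes, the {\em waiters}, are in the Try section, and the rest are in the Remainder.

In our extensions of $E_0$ only waiters take steps, so nobody else enters the CS. A waiter is signalled just before its first step after $E_0$. It is {\em finished} once it is back in the Remainder. The state of a process includes its entire history. The {\em content} of a cell is its value, together with a bit that records whether a non-read operation has been applied to it since $E_0$.

A waiter {\em scans} by running alone until it is finished or poised to apply a non-read operation. A scan terminates by Wait-Free Abort, reads at most $t$ distinct cells, and changes no content. An unfinished waiter that has applied $i$ non-read operations since $E_0$ has {\em weight} $3^{t-i}$, which is at least $1$ by (B3). The weight of a list of unfinished waiters is the sum of their weights.

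The adversary maintains a family of executions, indexed by the following objects.

\begin{itemize}
\item A {\em board} consists of a set of {\em rows} and a smaller set of {\em slots}. A {\em seating} is an injection from the slots to the rows. A slot and its image are {\em partners}. A row outside the image is {\em free}, and its partner is $\bot$.
\item An {\em item} is a row or a cell. A {\em tile} is a nonempty set of at most $\sigma$ items, with at most one row from each board, together with a content for each of its cells.
\item A {\em pool} consists of a set of {\em ports} and a set of tiles that all meet the same boards. We keep every board {\em balanced}: its number of rows minus its number of slots equals the total number of ports in the pools that meet it.
\item A {\em world} chooses a seating for each board and, for each port, a tile from that port's pool. The chosen tiles must be pairwise disjoint, and the rows in them must be exactly the free rows.
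\end{itemize}

Informally, a port is a vacancy for a small group of unfinished waiters. A tile is one possible past for such a group: the names and tickets that it holds, and the cells that it has privately changed.

A {\em scenario} consists of boards and pools, and an extension $E(\omega)$ of $E_0$ for every world $\omega$, subject to the invariant in Figure~\ref{fig:inv}. A pool is {\em anonymous} if its teams depend on the tile but not on the port.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
Each cell has at most one {\em owner}, which is a row or a slot. Each pair of a tile and a port of the same pool has a {\em team}, which is a possibly empty list of unfinished waiters with specified states. For every world $\omega$, the following hold at the end of $E(\omega)$.
\begin{enumerate}
\item[$I_1$)] A cell in a chosen tile has the content specified by that tile.
\item[$I_2$)] The content of any other cell is a fixed function of the partner of its owner, or a constant if it has no owner.
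\item[$I_3$)] If a cell of a tile has an owner, the owner is a row of that tile.
\item[$I_4$)] The teams of the chosen tile-port pairs are disjoint, and their members are in the specified states. Unfinished waiters in none of these teams are called {\em loose}.
\end{enumerate}
\end{minipage}}
\caption{The invariant of a scenario.}
\label{fig:inv}
\end{figure}

Every construction below replaces a scenario by a new one, in such a way that each new world $\omega'$ determines an old world $\omega$ and $E(\omega')$ extends $E(\omega)$. The constructions compute only with the contents and states specified in the invariant. They do not need to know that a world exists; this is needed only in Section 5, where it is immediate. If such a computation ever makes a process violate (B2), (B3) or wait-freedom, we record the process as finished. This is harmless, because no world can use that entry.

\subsection{Elementary operations}

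The following operations preserve the invariant and the balance of the boards. A row or slot is removed from a board only when its partner is the same in all remaining worlds, and the cells that it owned then become ownerless.

\begin{itemize}
\item To {\em ban} an item, delete all tiles that contain it.
\item To {\em pin} a row or a slot, choose a partner for it, keep only the worlds in which the two are partners, ban the row, and remove both from the board.
\item To {\em settle} a cell, ban it and pin its owner, if any. Its content is then the same in all worlds.
\item To {\em commit} a tile $\tau$ to a port, keep only the worlds that choose $\tau$ there. Remove the port, ban the items of $\tau$, and remove its rows, which are now permanently free, from their boards. The cells of $\tau$ have constant contents. Its team becomes loose, with constant states.
\item To {\em finish} a loose process of constant state, run it alone to the Remainder, settling each cell before it is accessed.
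\item To {\em dismiss} a port, commit any tile of its pool to it and finish the members of the team.
\end{itemize}

The {\em cost} of a construction is the number of items that it bans. Settling a cell costs at most $2$, and dismissing a port whose teams have weight at most $3^t$ costs at most $\sigma+2t3^t\le\Lambda$.

We say that a construction {\em works on} a pool if its net effect on the rest of the scenario is limited as follows. Other pools change only through bans. Existing boards change only through pins and the removal of banned, permanently free rows, and they acquire no newly owned cells. Waiters that were loose take no steps, and no new loose waiters are left at the end. In particular, the number of slots that an existing board loses is at most the cost. A construction may freely delete tiles from the pool on which it works.

\subsection{Graph pools}

A {\em graph pool} of {\em order} $m$ is a pool whose tiles are the edges of a bipartite graph with $m$ vertices on each side, subject to two conditions.
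\begin{itemize}
\item The left vertices are rows of one board, and the right vertices carry pairwise disjoint sets of rows of other boards. The rows of the tile $xy$ are $x$ and the rows carried by $y$.
\item Two tiles are disjoint if and only if their edges have no common vertex.
\end{itemize}
Its {\em density} is the number of edges divided by $m^2$. A vertex one of whose rows is banned stays in the graph as an isolated vertex.

The edges that contain a given item intersect pairwise. Since the graph is bipartite, they all pass through one vertex. Hence {\em a ban lowers the density by at most $1/m$.}

To {\em sample} the pool to order $s$, we keep a uniformly random set of $s$ vertices on each side. The expected density is unchanged. So if the density is at least $\delta$ and some bad event has probability at most $p<\delta$, there is a sample that avoids the event and has density at least $\delta-p$.

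The next two lemmas are proved in Appendix A.

\begin{lemma}[Look]\label{lem:look}
Consider a graph pool of order $s^4$ and density at least $\delta\ge4/s$, and suppose that every board has at least $3s^2$ slots. Let each edge $e$ name at most one cell $c(e)$. Working on this pool at cost at most $2s^2$, and without extending any execution, we can reduce it to order $s$ and density at least $\delta/2$ so that, for each remaining edge $e$ that names a cell:
\begin{enumerate}
\item $c(e)$ is in no tile of another pool, and in no tile of this pool that is disjoint from $e$;
\item $c(e)$ is ownerless or is owned by a row of $e$.
\end{enumerate}
Consequently $c(e)$ has the same content in all worlds that choose $e$.
\end{lemma}

\begin{lemma}[Embedding]\label{lem:embed}
Let $G$ be a bipartite graph with $m$ vertices on each side and at least $\delta m^2$ edges. Let $H$ be a bipartite graph with at most $h$ vertices on each side, whose left vertices have degree between $1$ and $3$. If $m\ge h^4$ and $\delta^4m\ge h+1$, then $G$ contains a copy of $H$ with its left side on the left.
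\end{lemma}

\section{Proof That the Survivors Can Be Hidden}

Define constants, depending only on $t$, by
\[A_0=10,\qquad C_w=(3A_w^2)^{t+1},\qquad A_{w+1}=4^{t+4}C_wA_w^4 .\]

\begin{definition}
Let $D\ge\Lambda$ be an integer. An anonymous graph pool of order $m$ with $K$ ports is {\em $(w,D)$-rich} if
\begin{itemize}
\item its teams have weight at most $w$ and its tiles have at most $\sigma-w$ items,
\item its density is at least $1/D$, and $K\ge D^{A_w}$ and $m\ge K^{A_w}$, and
\item every board of the scenario has at least $m^2$ slots.
\end{itemize}
\end{definition}

\begin{lemma}[Step]\label{lem:step}
Let $1\le w\le3^t$. Working on a $(w,D)$-rich pool of order $m$, at cost at most $m$, we can turn it into a $(w-1,D')$-rich pool of order at most $m/2$, for some $D'\ge D$. Its left vertices are among the old left vertices, and any new board is met by this pool only.
\end{lemma}

\begin{lemma}[Hiding]\label{lem:hide}
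Let $0\le w\le3^t$ and $C=C_w$. Let $M\ge\Lambda$, $1\le K<M$, and $N=M^C$. Consider a pool with $N$ ports and tile set $T$, whose teams have weight at most $w$ and whose tiles have fewer than $\sigma-w$ items. Suppose that $T$ contains $2N^C$ pairwise disjoint tiles and that every board has at least $2N^C$ slots. Working on this pool at cost at most $N^C$, we can
\begin{enumerate}
\item add one board with $M-K$ slots, whose $M$ rows are ports of the old pool, and
\item replace the pool by an anonymous pool with $K$ new ports. Its tiles are the sets $\tau+u=\tau\cup\{u\}$, where $\tau\in T$ contains no banned item and $u$ is a row of the new board. The team of $\tau+u$ is the old team of $\tau$ at port $u$.
\end{enumerate}
\end{lemma}

We prove the two lemmas together by induction on $w$. The Step Lemma for $w$ uses the Hiding Lemma for $w-1$. The Hiding Lemma for $w$ uses the Step Lemma for $1,\ldots,w$, so for $w=0$ it needs no hypothesis.

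\subsection{Proof of the Step Lemma}

Let $A=A_{w-1}$, $C=C_{w-1}$ and $\theta=D^{34A^2}$, and let $K$ be the number of ports. Call the first member of each nonempty team its {\em mover}.

Sample the pool to order $K^{(C+2)4^t}\le m$ without losing density. Then apply Lemma~\ref{lem:look} $t$ times. In the $k$th application each edge names the $k$th distinct cell that its mover reads in a scan, if there is one. The earlier applications determine this cell. Now extend every execution by letting the movers scan, one after another, and drop finished movers from their teams. Scans change no contents, so each mover's new state depends only on its edge. The pool is still anonymous, and it has order $m_1=K^{C+2}$ and density at least $1/(2^tD)$.

Call a cell {\em hot} if the movers of at least $m_1^2/\theta$ edges are poised on it. There are at most $\theta$ hot cells. Call an edge hot if its mover is poised on a hot cell, and {\em cold} otherwise. In particular, an edge with no poised mover is cold. Keep only the more numerous kind, which leaves density at least $1/(2^{t+1}D)$. Put
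\[D'=\begin{cases}D^2&\text{if we kept the cold edges,}\\ \theta D^3&\text{if we kept the hot edges,}\end{cases}
\qquad K'=(D')^A,\quad m'=(K')^A,\quad M=2(m')^2,\quad N=M^C.\]
Since $N\le D^{105CA^4}$ and $K\ge D^{A_w}$, each of $\theta$, $D'$, $K'$, $m'$ and $2N+1$ is at most $K$.

In either case below, at most $K\Lambda+2+N^C\le3K^C$ items are banned before the pool is next sampled. These bans lower its density by at most
\begin{equation}\label{eq:loss}
3K^C/m_1=3/K^2\le1/D'.
\end{equation}
In particular, a tile is available whenever we need to commit one.

\paragraph{Case 1: the edges are cold.}
The density is at least $8/D'$. Dismiss all but $K'$ ports. By (\ref{eq:loss}) the density stays above $4/D'$. The movers of the remaining edges are still poised to apply the same operations.

There are at most $m_1^4/\theta$ pairs of vertex-disjoint edges whose movers are poised on the same cell. Sample to order $(m')^4$. Since $\theta=(m')^{17}$, the probability that some such pair survives is at most $(m')^{16}/\theta=1/m'$. Fix a sample with no such pair and density at least $2/D'$. Apply Lemma~\ref{lem:look} once more, with $c(e)$ the cell on which the mover of $e$ is poised. The order is now $m'$ and the density is at least $1/D'$.

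In every world, let the poised movers apply their operations. They act on distinct cells. The response to the mover of $e$ and the new content of $c(e)$ depend only on $e$. Put $c(e)$, with this content, into the tile $e$.

By the choice of the sample and part 1 of Lemma~\ref{lem:look}, tiles that were disjoint remain disjoint. So the worlds are unchanged and we still have a graph pool. Part 2 of that lemma gives $I_3$, and $I_1$, $I_2$, $I_4$ hold by construction. The pool is anonymous, every nonempty team has lost weight, and every tile has gained at most one item.

\paragraph{Case 2: the edges are hot.}
Classify the edges by the mover's cell, its weight, and its instruction. The instruction is write, FAS, CAS, or a particular function on the menu; the arguments of write, FAS and CAS are ignored. There are at most $\theta t(\lambda+3)$ classes. Keep the largest, which has density at least $2/D'$. Let $c$ be its cell and $3^j$ its movers' weight. By (B3), $j\ge1$.

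Dismiss all but $2N+1$ ports. Then settle $c$, and let $v$ be its value. Commit tiles $d_0,d_1,\ldots,d_N$ to $N+1$ of the ports, and number the other ports $1,\ldots,N$. If the instruction is CAS and the mover of some available tile would change the value $v$, choose such a tile as $d_0$. The $2N+1$ movers now apply their operations, in the following order.

\begin{itemize}
\item For write, FAS or Fetch\&$\varphi$, the order is $d_0$, port $1$, $d_1$, port $2$, \ldots, port $N$, $d_N$. With Fetch\&$\varphi$, the sequence of values of $c$ is the same in all worlds. With write or FAS, the mover at port $i$ finds the fixed argument of $d_{i-1}$, the mover of $d_i$ finds the argument used at port $i$, and the final value is the argument of $d_N$.
\item For CAS, the operations that would leave $v$ unchanged go first, and each finds $v$. If there are others, they include that of $d_0$, which goes next and installs a fixed value $v'\ne v$. The rest expect $v$, find $v'$, and fail.
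\end{itemize}

In all cases the final content of $c$ is constant. The new states of the mover at port $i$ and of the mover of $d_i$ depend only on $i$ and the tile at port $i$. For $i\ge1$, add the mover of $d_i$ to the team at port $i$, unless it has finished. All other members of the teams of $d_0,\ldots,d_N$ have constant states, and we finish them. Each team now has weight at most $w-3^j+2\cdot3^{j-1}\le w-1$.

The pool may no longer be anonymous, and we repair this with the Hiding Lemma. By (\ref{eq:loss}) the graph has at least $m_1^2/D'$ edges, so it has a matching of size at least $m_1/(2D')\ge2N^C$. Every board still has at least $m^2-m\ge2N^C$ slots. Apply the Hiding Lemma for $w-1$, with $M$ rows and $K'$ new ports. By (\ref{eq:loss}) again, the edges with no banned item have density at least $1/D'$.

Sample this graph to order $m'$ without losing density. Give each right vertex $y$ its own row $u_y$ of the new board, and keep only the tiles $xy+u_y$. This is an anonymous graph pool whose tiles have gained one item. The new board has $M-K'\ge(m')^2$ slots.

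\medskip
In both cases the total cost is at most $2(t+1)\sqrt m+3K^C\le m$. So the old boards have at least $m^2-m$ slots throughout, which suffices for every pin and every use of Lemma~\ref{lem:look}, and is at least $(m')^2$. The new pool has $K'$ ports, order $m'\le K\le m/2$, and density at least $1/D'$. It is therefore $(w-1,D')$-rich. \qed

\subsection{Proof of the Hiding Lemma}

Let $A=A_w$. Put $M_{t+1}=M$ and $K_{t+1}=K$, and for $i=t,\ldots,0$ put
\[M_i=M_{i+1}^{3A^2},\qquad K_i=K_{i+1}+M_{i+1}^A .\]
Then $M_0=N$. Call the boards that exist at the outset {\em outer}. We run phases $0,\ldots,t$, and show that the following holds after $i$ phases.

\begin{quote}
$(P_i)$\ \ Besides the outer boards there is one board $B$, with $M_i-K_i$ slots and $M_i$ rows, which are ports of the original pool. That pool has been replaced by the anonymous pool of all tiles $\tau+u$, where $\tau\in T$ has no banned item and $u$ is a row of $B$. It has $K_i$ ports, and its teams are as in the lemma. The new loose waiters, called the {\em crowd}, form a list of at most $3^tN$ members. The identity and state of each member are determined by the partner of one row or slot of $B$. Each unfinished member has applied at least $i$ non-read operations since $E_0$.
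\end{quote}

We verify at the end that the total cost is at most $N^C$. So at all times $T$ retains at least $N$ pairwise disjoint tiles, and each outer board retains at least $N$ slots.

\paragraph{Initialization.}
Create $B$ with the $N$ ports as rows and with $N-K_0$ slots. Pick pairwise disjoint tiles $d_j\in T$, one for each slot $j$. Ban their items and remove their rows from the outer boards. Replace the pool as described in $(P_0)$.

A new world determines an old world as follows. The port that is the partner of slot $j$ receives $d_j$. A port $u$ that is a free row receives the tile $\tau$ for which $\tau+u$ is chosen. Every $d_j$ is used in every world, so its cells have constant contents. The crowd consists of the teams of the tiles $d_j$, and the team of $d_j$ is determined by the partner of $j$. Thus $(P_0)$ holds.

Now assume $(P_i)$. Phase $i$ has four parts.

\paragraph{Part 1: the crowd scans.}
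Follow each member of the crowd through its scan, under all possibilities. Whenever it is about to read a new cell, or stops poised on a cell, ban that cell. If the cell's owner is on an outer board, pin the owner. We do not pin anything on $B$. The content of the cell is then determined by the partner of at most one row or slot of $B$, so it has at most $N$ possibilities.

A member has at most $N$ possible starting states and reads at most $t$ distinct cells. So we handle at most $2N^{t+1}$ cells per member, at total cost at most $4\cdot3^tN^{t+2}\le N^{t+3}$.

Extend every execution by the scans of the crowd. Each member is now finished or has a {\em pending} operation, and the states of all members are determined by the seating of $B$.

\paragraph{Part 2: most teams finish.}
Let $D=M_{i+1}$ and $m=D^{A^2}$. Split the pool into an {\em idle} pool with $K_{i+1}$ ports and a {\em working} pool with $D^A$ ports. Choose $m$ rows of $B$ as left vertices and $m$ pairwise disjoint surviving tiles of $T$ as right vertices. In the working pool, keep only the $m^2$ tiles $\tau+u$ formed from them.

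This is a graph pool of density $1$. It is $(w,D)$-rich, because $B$ has $M_i-K_i\ge m^2$ slots and the outer boards have at least $N\ge m^2$. Apply the Step Lemma for $w,w-1,\ldots,1$ in turn, at total cost at most $2m$. The working pool becomes $(0,D')$-rich for some $D'\ge D$. Its teams are now empty, and its left vertices are still rows of $B$.

\paragraph{Part 3: a new board is built.}
Let $J=M_{i+1}-K_{i+1}$. Define a bipartite graph $H$ as follows, where $r$ ranges over $1,\ldots,M_{i+1}$.
\begin{itemize}
\item The left vertices are $x_{r,j}$ for $0\le j\le J$.
\item For $1\le j\le J$, the right vertex $y_{r,j}$ is adjacent to $x_{r,j-1}$ and $x_{r,j}$.
\item For $1\le j\le J$, the right vertex $z_j$ is adjacent to $x_{r,j}$ for every $r$.
\end{itemize}
Left degrees are between $1$ and $3$. There are at most $D^2$ left vertices, and exactly $K_{i+1}$ fewer right vertices.

Let $B'$ be a board with rows $x_{r,0}$ and slots $1,\ldots,J$. Each seating of $B'$ defines a matching in $H$. Let $j(r)$ be the partner of $x_{r,0}$, or $0$ if that row is free. Match $y_{r,j}$ to $x_{r,j-1}$ if $j\le j(r)$, and to $x_{r,j}$ otherwise. If $j(r)\ge1$, match $z_{j(r)}$ to $x_{r,j(r)}$. This matching has two properties.
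\begin{enumerate}
\item[(a)] It covers every vertex of $H$ except the free rows of $B'$.
\item[(b)] The edge used at $x_{r,j}$ or $y_{r,j}$, if any, is determined by the partner of row $x_{r,0}$. The edge used at $z_j$ is determined by the partner of slot $j$.
\end{enumerate}

The working pool has some number $L\ge(D')^{10}$ of ports, and order at least $L^{10}$. Dismiss ports until there is exactly one for each right vertex of $H$. This costs at most $L\Lambda$, so the density remains at least $1/(2D')$. By Lemma~\ref{lem:embed} with $h=D^2$, the pool's graph contains a copy of $H$. We identify $H$ with this copy and keep only its edges. Then we change the scenario as follows.

\begin{itemize}
\item Fix a seating of $B$ whose free rows are the left vertices of $H$. For each board created in Part 2, fix a seating whose free rows are those carried by the right vertices of $H$. These seatings exist because the boards are balanced. Discard all these boards.
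\item Remove from the outer boards the rows carried by the right vertices of $H$; they are permanently free. Ban these rows, and all cells in edges of $H$, from the other pools.
\item Discard the working pool and add the board $B'$. In the idle pool keep only the tiles $\tau+x_{r,0}$.
\end{itemize}

A new world determines an old world: use the fixed seatings, and fill the working ports with the matching defined by the seating of $B'$. By (a), the working and idle ports together use each left vertex of $H$ exactly once. Every right vertex is used exactly once as well. The matching edges are pairwise disjoint tiles, and the bans make them disjoint from all other chosen tiles. So this is a legal old world. No waiter becomes loose, because the working teams are empty.

We must restore $I_2$ for a cell $c$ that lies in an edge of $H$. The edges of $H$ that contain $c$ pass through one vertex $v$. If one of them is used, it specifies the content of $c$. Otherwise the content is constant, because by $I_3$ the old owner of $c$, if any, is a row that is free in all these worlds. So the content depends only on the edge used at $v$. By (b), we can make a row or slot of $B'$ the owner of $c$. No remaining tile contains $c$, so $I_3$ holds. Every other cell keeps its outer owner or is ownerless.

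\paragraph{Part 4: the crowd applies its pending operations.}
The seating of $B$ has been fixed, so the crowd's states and pending operations are the same in all worlds. Apply these operations in a fixed order. By Part 1, each cell concerned is in no remaining tile and has no outer owner. Its content was therefore a function of the partner of at most one row or slot of $B'$. Applying a fixed sequence of operations to the cell preserves this, and makes each response a function of the same partner. Hence $(P_{i+1})$ holds, with $B'$ in place of $B$.

\medskip
By (B3), every member of the crowd finishes in its scan in phase $t$, if not earlier. So $(P_{t+1})$ gives the conclusion of the lemma. The initialization costs at most $\sigma N$. In each phase, Part 1 costs at most $N^{t+3}$, Part 2 at most $2m\le N$, and Part 3 at most $L\Lambda+3\sigma D^2\le2N^2$. The total is at most $N^{t+5}\le N^C$. \qed

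\section{Complexity Analysis}

Call an execution with at most one attempt per process an {\em $(N,e)$-standoff} if it ends as follows. One process is in the CS; $N$ unsignalled processes are in the Try section, and each has performed at least $e$ RMRs; all others are in the Remainder. Let $C=C_{3^t}$.

\begin{lemma}\label{lem:epoch}
For a $t$-bounded algorithm and $K\ge\Lambda$, every $(K^{2C},e)$-standoff extends to a $(K-1,e+1)$-standoff.
\end{lemma}

\begin{proof}
Take the standoff as $E_0$, and let $M=K^2$ and $N=M^C$. Form a scenario with no boards and one pool, in which $E(\omega)=E_0$ for all $\omega$. The ports are the $N$ waiters, and the team at port $u$ is $u$ alone. There are $2N^C$ tiles, each consisting of its own dummy cell that the algorithm never accesses.

Apply the Hiding Lemma with $w=3^t$. We obtain a single board, whose $K^2$ rows are waiters and which has $K^2-K$ slots. At least $N^C$ dummy cells are unbanned, so every seating belongs to a world. In that world's execution the $K$ free rows have taken no steps since $E_0$ and are unsignalled, and all other waiters are finished. No cell of the algorithm lies in a tile, so $I_2$ applies to all of them.

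Now run the process in the CS alone through its Exit section, settling each cell before it is accessed. This takes at most $t$ pins.

The {\em local run} of a free row $x$ is its solo run from this point until it enters the CS or is about to perform an RMR. The run may be infinite. By (B2) it is determined by the contents of at most $t$ adaptively chosen cells. In the CC model this uses the extra bit of the content, which tells whether a copy that $x$ held at the end of $E_0$ still exists.

Start with a set $X$ of $3^{t+1}K$ rows, and repeat the following $t$ times. Each $x\in X$ names the next cell whose content its local run needs, if any. Draw an arc from $x$ to the owner of that cell if the owner is another member of $X$. A graph of out-degree at most one is $3$-colorable, so we can shrink $X$ to a third of its size and leave no arcs. For each remaining $x$, pin the owner of its named cell unless that owner is $x$, using only rows outside $X$. There are at most $t3^{t+1}K$ such pins in all, so the board is large enough.

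Now $|X|=3K$, and each $x\in X$ has the same local run in all worlds in which it is free. The run enters the CS, continues forever, or stops before an RMR. Choose $K$ members of $X$ with the same outcome, and a world in which exactly these are free. They are the only processes outside the Remainder.

Local runs of different processes do not affect one another. In the CC model they consist of reads, and in the DSM model they access disjoint sets of cells. So the first outcome would violate Mutual Exclusion, and the second would violate Deadlock-Freedom. Hence all $K$ runs stop before an RMR.

Execute the $K$ local runs and then the $K$ RMRs. If no process is now in the CS, run the $K$ processes in round-robin order until one enters it. The result is a $(K-1,e+1)$-standoff.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N_{t+1}=\Lambda$ and $N_e=(N_{e+1}+1)^{2C}\le N_{e+1}^{3C}$ for $e=t,\ldots,0$. Suppose that $n>N_0$. Let $N_0+1$ processes begin attempts, and run them in round-robin order until one enters the CS. This is an $(N_0,0)$-standoff. Applying Lemma~\ref{lem:epoch} $t+1$ times gives a $(\Lambda,t+1)$-standoff, which contradicts (B1).

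Thus $n\le N_0\le\Lambda^{(3C)^{t+1}}$. Since $\Lambda\le(\lambda+2)^{7t}$, we may take $c(t)=7t(3C)^{t+1}$. The recurrences of Section 4 give $\log A_{w+1}=O(t)\cdot\log A_w$, and hence $\log\log c(t)=O(3^t\log(t+1))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A CC algorithm of worst-case RMR complexity $t$ is $t$-bounded, so $c(t)\ge\log n/\log(\lambda+2)$. This gives part 1 and the necessity in part 2. For sufficiency, take the tournament lock of Katzan and Morrison \cite{KM} with $W=\lfloor n^{\varepsilon}/2\rfloor$. It uses read, write, CAS, and F\&A with at most $2W\le n^{\varepsilon}$ addends, and an attempt costs $O(\log_Wn)=O(1/\varepsilon)$ RMRs. Finally, a lock that contradicted part 3 would be $t$-bounded for a constant $t$.
\end{proof}

\appendix

\section{Proofs of the Sampling Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:look}]
For each edge $e$ that names a cell, mark at most two vertices. One is a vertex common to all edges that contain $c(e)$, if there are such edges. The other is the vertex that is or carries the owner of $c(e)$, if there is one. Call a marked vertex {\em dangerous} for $e$ if it is not an endpoint of $e$.

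Sample to order $s$. Three given vertices all survive with probability at most $(s/s^4)^3$. So the probability that some edge survives together with one of its dangerous vertices is at most $2s^8\cdot s^{-9}\le\delta/2$. Fix a sample of density at least $\delta/2$ in which this does not happen.

For each of the at most $s^2$ surviving edges $e$ that name a cell, ban $c(e)$ from the other pools, and pin its owner unless that owner is a row of $e$. An owner that is a row and gets pinned belongs to no surviving vertex. When pinning a slot, choose a row that belongs to no surviving vertex; the boards are large enough for this. So no surviving edge is deleted, and the cost is at most $2s^2$. Part 2 now holds. Part 1 holds because any surviving edge that contains $c(e)$ passes through a marked vertex, which must be an endpoint of $e$.

Finally, consider a world that chooses $e$. If $c(e)$ is in $e$, its content is given by $I_1$. Otherwise it is in no chosen tile, and its owner, if any, is free. Its content is then given by $I_2$.
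\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Choose four left vertices of $G$ uniformly and independently, and let $Y$ be the set of their common neighbors. By convexity, $\mathbb{E}|Y|\ge\delta^4m$.

Call a set of one, two or three right vertices {\em poor} if it has fewer than $h$ common neighbors. There are at most $m^3$ poor sets, and each lies in $Y$ with probability at most $(h/m)^4$. So the expected number of poor subsets of $Y$ is at most $h^4/m\le1$. For some choice, therefore, deleting one vertex from each poor subset of $Y$ leaves at least $\delta^4m-1\ge h$ vertices.

Map the right vertices of $H$ injectively into what remains. Then place the left vertices one at a time. The images of the neighbors of each have at least $h$ common neighbors, and fewer than $h$ of these are already in use.
\end{proof}

\end{document}
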